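# The Resolution Limit of Atomic Norm Minimization with an Arbitrary G-Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Tang showed that the atomic norm attached to one of Georgiou's filter banks (G-filters) is the value of a semidefinite program. They also showed that this program recovers the frequencies of the input if a dual certificate exists, and they left the existence of the certificate and the resolution limit open. We give a separation condition under which the certificate exists for all amplitudes, and a converse under which recovery fails. Both hold for every G-filter and are expressed through one explicit function of the spectral zeros of the filter gain. Their constants do not depend on the poles, on the size of the filter, or on the number of sinusoids. For large normalized filters with poles in a fixed compact subset of the unit disc, the critical separation lies between 6 and 42 divided by the squared gain. The proof uses a fixed-point argument that turns approximate interpolation into an exact certificate.

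*Key words:* Line spectral analysis, G-filter, atomic norm minimization, dual certificate, resolution limit, rational interpolation.

## 1 Introduction

A basic question about any method of line spectral analysis is how close two frequencies may be before the method stops telling them apart. For atomic norm minimization (ANM) from $n$ consecutive samples, the answer is of order $1/n$. Candès and Fernandez-Granda (2014) proved exact recovery at angular separation $8\pi/(n-1)$, and Fernandez-Granda (2016) lowered this to $5.04\pi/(n-1)$, in both cases for large odd $n$. Converse results of the same order are due to Duval and Peyré (2015) and Ferreira Da Costa and Dai (2018).

In systems and control, Georgiou (2000) proposed to gain resolution in a chosen band by passing the signal through a bank of stable filters. Zhu and Tang (2026) combined such a G-filter with ANM. Their Theorem 2 expresses the atomic norm as a semidefinite program (SDP), extending Tang et al. (2013). Their Propositions 1 and 2 give exact recovery under the assumption that a dual certificate exists. The existence of this certificate and the resolution limit are the first and third of their open questions. The sequel by Tang and Zhu (2026) extends the SDP to several output vectors and studies resolution by simulation.

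Frequency-dependent weights in ANM were considered earlier by Mishra et al. (2015) and Yang and Xie (2016). The closest general recovery theory is that of Poon, Keriven and Peyré (2023), which allows kernels that are not translation invariant. It assumes curvature and decay bounds on the kernel, and its constants depend on those bounds. We make no such assumption, and the poles may cluster or approach the unit circle in any manner.

Our main result, Theorem 1, replaces the assumption of a certificate by an explicit condition on the frequencies and supplies a converse, for every G-filter. Theorem 2 shows that for large normalized filters with poles away from the circle, the resolution is proportional to the reciprocal of the squared gain. The results concern noiseless steady-state outputs. The universal constant in Theorem 1 is far too large for practical design, and we do not improve the known constants for the standard ANM.

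Sec. 2 recalls the problem and Sec. 3 states the results. Secs. 4 and 5 construct the certificate. Sec. 6 proves the converse, Sec. 7 treats normalized filters, and Sec. 8 concludes. Three auxiliary lemmas are proved in the appendix.

### 1.1 Notation

- $\mathbb D$ is the open unit disc and $\mathbb T$ the unit circle. The supremum norm on $\mathbb T$ is $\|\cdot\|_\infty$. Functions in $H^\infty$ are identified with their boundary values.
- For a rational $f$, we write $f^*(z)=f(1/\bar z)^*$.
- For $\zeta\in\mathbb D$, we write $\beta_\zeta(z)=(z-\zeta)/(1-\bar\zeta z)$ and $P_\zeta(z)=(1-|\zeta|^2)/|z-\zeta|^2$.
- Finite families $Z\subset\mathbb D$, their unions and their sizes $|Z|$ are counted with multiplicity. We put $B_Z=\prod_{\zeta\in Z}\beta_\zeta$ and $\pi_Z(z)=\prod_{\zeta\in Z}(1-\bar\zeta z)$.

We often use the identities

$$|\beta_\zeta(z)-\beta_\zeta(z')|=\frac{(1-|\zeta|^2)|z-z'|}{|1-\bar\zeta z||1-\bar\zeta z'|},\qquad 1-|\beta_\zeta(z)|^2=\frac{(1-|\zeta|^2)(1-|z|^2)}{|1-\bar\zeta z|^2}.\tag{1}$$

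## 2 Review of ANM with a G-filter

A G-filter of size $n$ is $G(z)=(I-z^{-1}A)^{-1}\mathbf b$, where $A\in\mathbb C^{n\times n}$ has spectral radius less than one and $(A,\mathbf b)$ is reachable. It is *normalized* if $AA^*+\mathbf b\mathbf b^*=I$. By reachability,

$$G(z)=\frac{z}{\det(zI-A)}\,N\,[1\ \ z\ \cdots\ z^{n-1}]^\top\tag{2}$$

with $N$ invertible (Zhu and Tang, 2026, Appendix). In particular, the values of $G$ at up to $n$ distinct points of $\mathbb T$ are linearly independent.

Let $\Theta=\{\theta_1,\dots,\theta_m\}\subset[0,2\pi)$, $m\ge2$, be the set of input frequencies, and put

$$\xi_k=e^{i\theta_k},\qquad d_{kl}=|\xi_k-\xi_l|,\qquad \delta_k=\min_{l\ne k}d_{kl}.$$

One observes $\mathbf x=\sum_k c_kG(\xi_k)$ with all $c_k\neq0$. The atomic norm $\|\mathbf x\|_{\mathcal A}$ is the infimum of $\sum_j|c_j'|\,\|G(z_j)\|$ over all finite decompositions $\mathbf x=\sum_jc_j'G(z_j)$ with distinct $z_j\in\mathbb T$. It equals the value of the SDP

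$$\min_{\tau\in\mathbb R,\ \Sigma\in\operatorname{Range}\Gamma}\ \tfrac12(\tau+\operatorname{tr}\Sigma)\quad\text{subject to}\quad\begin{bmatrix}\tau&\mathbf x^*\\ \mathbf x&\Sigma\end{bmatrix}\ge0,\tag{3}$$

where $\operatorname{Range}\Gamma$ consists of the matrices $\int GG^*\,d\mu$ with $\mu$ a signed measure on $\mathbb T$. A *dual certificate* is a function $Q(\theta)=G^*(e^{i\theta})\mathbf q$ such that

$$Q(\theta_k)=\frac{c_k}{|c_k|}\|G(\xi_k)\|\ \text{ for all }k,\qquad |Q(\theta)|<\|G(e^{i\theta})\|\ \text{ for }\theta\notin\Theta.\tag{4}$$

We say that ANM *succeeds on* $\Theta$ if $m<n$ and the following hold for all nonzero amplitudes:

1. A dual certificate exists.
2. The true decomposition is the only one attaining $\|\mathbf x\|_{\mathcal A}$.
3. The only minimizer of (3) is

$$\hat\tau=\sum_k|c_k|\,\|G(\xi_k)\|,\qquad\hat\Sigma=\sum_k\frac{|c_k|}{\|G(\xi_k)\|}G(\xi_k)G^*(\xi_k).\tag{5}$$

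In that case $\hat\Sigma$ has rank $m$, and its Carathéodory–Fejér-type decomposition returns $\Theta$. We say that ANM *fails on* $\Theta$ if $\|\mathbf x\|_{\mathcal A}<\sum_k|c_k|\,\|G(\xi_k)\|$ for some nonzero amplitudes.

## 3 Spectral zeros and the resolution limit

By (2) and the Fejér–Riesz theorem, there are $\kappa>0$ and a unique family $Z\subset\mathbb D$ of size $n-1$ such that

$$\|G(z)\|=\kappa\,\frac{|\pi_Z(z)|}{|\det(zI-A)|},\qquad z\in\mathbb T.\tag{6}$$

We call $Z$ the *spectral zeros* of the filter. Some of them may be $0$. For $\xi\in\mathbb T$ and $\delta>0$, define

$$W_Z(\xi,\delta)=\sum_{\zeta\in Z}\frac{(1-|\zeta|^2)\,\delta}{|\xi-\zeta|\,(|\xi-\zeta|+\delta)}.\tag{7}$$

This is an increasing function of $\delta$.

**Theorem 1.** *Let $G$ be any G-filter, with spectral zeros $Z$.*

(i) *If $\min\{W_Z(\xi_k,d_{kl}),W_Z(\xi_l,d_{kl})\}\ge10^5$ for all $k\ne l$, then ANM succeeds on $\Theta$.*

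(ii) *If $\max\{W_Z(\xi_k,d_{kl}),W_Z(\xi_l,d_{kl})\}\le1$ for some $k\neq l$, then ANM fails on $\Theta$.*

When $d_{kl}\le\frac12\operatorname{dist}(\xi_k,Z)$, both values of $W_Z$ lie within a factor $4$ of $d_{kl}\sum_\zeta P_\zeta(\xi_k)$, so (i) and (ii) match up to an absolute constant. In general, the minimum in (i) cannot be replaced by the maximum, whatever the constant (Proposition 3).

**Theorem 2.** *For each $\rho<1$ there is $n_0$ such that the following hold for every normalized G-filter of size $n\ge n_0$ whose matrix $A$ has spectral radius at most $\rho$.*

(i) *If $d_{kl}\|G(\xi_k)\|^2\ge42$ for all $k\ne l$, then ANM succeeds on $\Theta$.*

(ii) *If $d_{kl}\|G(\xi_k)\|^2\le6$ for some $k\ne l$, then ANM fails on $\Theta$.*

The proofs take place in the spaces

$$\mathcal R(Z)=\{p/\pi_Z:\ p\text{ a polynomial of degree at most }|Z|\}.$$

These contain the constants, and $\mathcal R(Z')\mathcal R(Z'')\subset\mathcal R(Z'\cup Z'')$. Since $\pi_ZB_Z=z^{|Z|}\bar\pi_Z$ on $\mathbb T$,

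$$f\in\mathcal R(Z)\iff f\in H^\infty\ \text{ and }\ B_Z\bar f\in H^\infty.\tag{8}$$

If $g_1,\dots,g_s\in\mathcal R(Z)$ satisfy $\sum|g_j|^2\le1$ on $\mathbb T$, the Fejér–Riesz theorem gives a *complement* $h\in\mathcal R(Z)$ with $|h|^2=1-\sum|g_j|^2$ on $\mathbb T$. When the inequality is strict, we take the outer complement with $h(0)>0$, which depends continuously on the $g_j$.

**Lemma 1.** *Let $Z$ be the spectral zeros of $G$.*

(a) *Suppose that $m<n$ and that for all $u_1,\dots,u_m\in\mathbb T$ there is $f\in\mathcal R(Z)$ with $f(\xi_k)=u_k$ and $|f|<1$ elsewhere on $\mathbb T$. Then ANM succeeds on $\Theta$.*

(b) *Suppose that for some $u_1,\dots,u_m\in\mathbb T$ no $f\in\mathcal R(Z)$ with $\|f\|_\infty\le1$ has $f(\xi_k)=u_k$ for all $k$. Then ANM fails on $\Theta$.*

**Proof.** By (2) and (6), the functions $\mathbf q^*G/\|G\|$ on $\mathbb T$ are exactly the elements of $\mathcal R(Z)$ multiplied by one fixed unimodular function.

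If the true decomposition attains $\|\mathbf x\|_{\mathcal A}$, then a norming functional $\mathbf q$ of $\mathbf x$ satisfies $|\mathbf q^*G|\le\|G\|$ and the equalities in (4). This proves (b).

Under (a), a certificate exists. Hence every decomposition of $\mathbf x$ satisfies

$$\sum_j|c_j'|\,\|G(z_j)\|\ge\operatorname{Re}\mathbf q^*\mathbf x=\hat\tau.$$

Equality forces all $z_j$ with $c'_j\ne0$ to be among the $\xi_k$, and linear independence then gives uniqueness.

The pair (5) is feasible for (3) and has value $\hat\tau$. Let $(\tau,\Sigma)$ be any feasible pair. By (2), $N^{-1}\Sigma N^{-*}$ is a positive semidefinite Toeplitz matrix. The Carathéodory–Fejér theorem gives $\Sigma=\sum_j\rho_jG(z_j)G^*(z_j)$ with $\rho_j>0$ and distinct $z_j\in\mathbb T$. From $\mathbf x\mathbf x^*\le\tau\Sigma$ we get $\mathbf x=\sum_jc'_jG(z_j)$ with $\sum_j|c_j'|^2/\rho_j\le\tau$. Therefore

$$\tfrac12(\tau+\operatorname{tr}\Sigma)\ge\tfrac12\sum_j\Big(\frac{|c_j'|^2}{\rho_j}+\rho_j\|G(z_j)\|^2\Big)\ge\sum_j|c_j'|\,\|G(z_j)\|\ge\hat\tau.$$

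Equality requires $\rho_j=|c_j'|/\|G(z_j)\|$ and the true decomposition, which gives (5). □

**Example 1.** For the delay filter bank, $Z$ is the point $0$ repeated $n-1$ times, and $W_Z(\xi,\delta)=(n-1)\delta/(1+\delta)$. Theorem 1 gives the classical order $1/n$.

**Example 2.** The simulations of Zhu and Tang use normalized filters with one repeated pole $p$. By (14) below, $Z$ is then $p$ repeated $n-1$ times, so $\mathcal R(Z)$ consists of the polynomials of degree less than $n$ in $\beta_p$. By Lemma 1, the known separation conditions for the standard ANM apply with the same constants to the points $\beta_p(\xi_k)$.

## 4 From approximate to exact interpolation

The usual construction of a certificate controls second derivatives near each frequency, which is difficult when the spectral zeros are irregular. The next result needs no derivatives. It was suggested by exact amplitude amplification in quantum computing (Brassard et al., 2002), where a procedure that succeeds with constant probability is converted into one that succeeds with certainty.

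Call $\psi_1,\dots,\psi_m$ an *$(a,b)$-system* if

$$\psi_k(\xi_k)=1\ \text{ for all }k,\qquad\sum_k|\psi_k|^2\le a\ \text{ on }\mathbb T,\qquad\sum_{k\ne l}|\psi_k(\xi_l)|^2\le b\ \text{ for all }l.$$

**Proposition 1.** *Let $Z=Z^1\cup Z^2\cup Z^3\cup Z^4$ with all $|Z^j|\ge m$. Suppose that each $\mathcal R(Z^j)$ contains an $(a,b)$-system, where $a<\sqrt2\,(1-b)$. Then for all unit vectors $\mathbf u_k\in\mathbb C^L$ there is $\mathbf f\in\mathcal R(Z)^L$ with $\mathbf f(\xi_k)=\mathbf u_k$ and $\|\mathbf f\|<1$ elsewhere on $\mathbb T$.*

**Proof.** Put $Z'=Z^1\cup Z^2$ and $Z''=Z^3\cup Z^4$. Let $F_k\in\mathcal R(Z')$ be the product of the $k$-th functions of the first two systems. By Cauchy–Schwarz, $\sum_k|F_k|\le a$. For the same reason, the matrix $M_{lk}=F_k(\xi_l)$ is within $b$ of the identity in the maximum-row-sum norm. The functions $\ell'_j=\sum_k(M^{-1})_{kj}F_k$ therefore equal $1$ at $\xi_j$, vanish at the other $\xi_l$, and satisfy

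$$\sum_j|\ell'_j|\le\Lambda:=\frac a{1-b}<\sqrt2\quad\text{on }\mathbb T.$$

Construct $\ell''_j\in\mathcal R(Z'')$ in the same way. Let $e=\varepsilon\prod_k(z-\xi_k)/\pi_{Z'}\in\mathcal R(Z')$, with $\varepsilon>0$ so small that $\|e\|_\infty^2<1-\Lambda^2/2$.

For $(s,t)\in\overline{\mathbb D}^m\times\overline{\mathbb D}^m$, set

$$\mathbf g_1=\frac1{\sqrt2}\sum_ks_k\ell_k'\mathbf u_k,\qquad\mathbf g_2=\frac1{\sqrt2}\sum_kt_k\ell_k''\mathbf u_k.$$

Take the outer complements $h_1\in\mathcal R(Z')$ and $h_2\in\mathcal R(Z'')$ with

$$|h_1|^2=1-\|\mathbf g_1\|^2-|e|^2>0,\qquad|h_2|^2=1-\|\mathbf g_2\|^2>0.$$

The map

$$(s,t)\mapsto\left(\Big(\frac{\overline{h_2(\xi_k)}}{|h_2(\xi_k)|}\Big)_k,\ \Big(\frac{\overline{h_1(\xi_k)}}{|h_1(\xi_k)|}\Big)_k\right)$$

is continuous, so it has a fixed point by Brouwer's theorem. At that point all $s_k$ and $t_k$ are unimodular. Hence $|h_1(\xi_k)|=|h_2(\xi_k)|=1/\sqrt2$, and $s_kh_2(\xi_k)=t_kh_1(\xi_k)=1/\sqrt2$.

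It follows that $\mathbf f=h_2\mathbf g_1+h_1\mathbf g_2\in\mathcal R(Z)^L$ has $\mathbf f(\xi_k)=\mathbf u_k$. On $\mathbb T$,

$$\|\mathbf f\|^2\le(\|\mathbf g_1\|^2+|h_1|^2)(|h_2|^2+\|\mathbf g_2\|^2)=1-|e|^2,$$

and $e$ vanishes only at the $\xi_k$. □

## 5 Construction of the dual certificate

Number the frequencies so that $\delta_1\le\dots\le\delta_m$. Put

$$r_k=\delta_k/60,\qquad\lambda_k=(1-r_k)\xi_k,\qquad D_k=\{z:|z-\lambda_k|\le r_k/2\}.$$

Write $w_k(\zeta)$ for the term of $W_Z(\xi_k,\delta_k)$ contributed by $\zeta$. Lemma 3 in the appendix gives the packing bounds

$$\sum_{l\ne k}\frac{\delta_k\delta_l}{d_{kl}^2}\le4\ \text{ for all }k,\qquad\sum_kw_k(\zeta)\le11\ \text{ for all }\zeta\in\mathbb D.\tag{9}$$

In the next proof, a frequency with enough spectral zeros nearby is detected by those zeros alone. Every other frequency is given the auxiliary zero $\lambda_k$, and a single multiplier then removes all the auxiliary zeros. The ordering by scale comes from the interpolation formula of Jones (1983).

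**Proposition 2.** *If a finite family $Z$ satisfies $W_Z(\xi_k,\delta_k)\ge2\cdot10^4$ for all $k$, then $\mathcal R(Z)$ contains a $(1.1,\,0.1)$-system.*

**Proof.** *Step 1: assigning zeros to frequencies.* By (1),

$$v_k(\zeta):=|\beta_\zeta(\xi_k)-\beta_\zeta(-\xi_k)|=\frac{2(1-|\zeta|^2)}{|\xi_k-\zeta||\xi_k+\zeta|}\ge\frac{1-|\zeta|^2}{|\xi_k-\zeta|}\ge w_k(\zeta).\tag{10}$$

Let $V$ be the set of $k$ for which the sum of $v_k(\zeta)$ over the $\zeta\in Z$ with $|\zeta-\xi_k|\le r_k$ is less than $\pi$. For $k\notin V$, let $E_k$ be a minimal subfamily of these zeros with sum at least $\pi$. These subfamilies are disjoint, and we denote the rest of $Z$ by $Z_0$. For $k\in V$, put $E_k=\{\lambda_k\}$.

For $\zeta\in E_k$, write $\beta_\zeta(\xi_k)/\beta_\zeta(-\xi_k)=e^{i\alpha_\zeta}$ with $|\alpha_\zeta|\le\pi$. We have $v_k(\zeta)\le\min\{2,|\alpha_\zeta|\}$ and $|\alpha_{\lambda_k}|=\pi$. So for every $k$, the family $E_k$ lies within $r_k$ of $\xi_k$ and

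$$\sum_{\zeta\in E_k}|\alpha_\zeta|\ge\pi,\qquad\sum_{\zeta\in E_k}v_k(\zeta)\le\pi+2<5.2.$$

*Step 2: local functions.* For $J\subset E_k$, let $C_J=B_J/B_J(-\xi_k)$. Start with the subfamily of negative angles, remove its members one at a time, and then add those of positive angle one at a time. The sums $\sum_{\zeta\in J}\alpha_\zeta$ increase by at least $\pi$ in total, in steps of at most $\pi$. Hence the numbers $C_J(\xi_k)$ lie in no open semicircle, and $0$ is in their convex hull.

Choose a convex combination $q_k=\sum_Jt_JC_J\in\mathcal R(E_k)$ with $q_k(\xi_k)=0$, and let $p_k$ be a complement of $q_k$. Then $|p_k(\xi_k)|=1$, and on $\mathbb T$,

$$|p_k(z)|^2\le2-2\operatorname{Re}q_k(z)=\sum_Jt_J|C_J(z)-1|^2\le\Big(\sum_{\zeta\in E_k}|\beta_\zeta(z)-\beta_\zeta(-\xi_k)|\Big)^2.$$

For $l\ne k$, this and (1) give

$$|p_l(\xi_k)|\le\sum_{\zeta\in E_l}v_l(\zeta)\frac{|\xi_k+\xi_l||\xi_l-\zeta|}{2|\xi_k-\zeta|}\le\frac{5.2\,r_l}{d_{kl}-r_l}\le\frac{\delta_l}{10\,d_{kl}}.$$

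Set $\varphi_k=p_k\prod_{l<k}q_l\in\mathcal R(E)$, where $E=\bigcup_lE_l$. By telescoping, the ordering of the $\delta_l$, and (9),

$$\sum_k|\varphi_k|^2=1-\prod_l|q_l|^2\le1\ \text{ on }\mathbb T,\qquad|\varphi_k(\xi_k)|^2\ge1-\sum_{l<k}\frac{\delta_l^2}{100\,d_{kl}^2}\ge0.96.\tag{11}$$

*Step 3: $B_{Z_0}$ is small near the auxiliary zeros.* Fix $k\in V$. By (10), the zeros within $r_k$ of $\xi_k$ contribute less than $\pi$ to $W_Z(\xi_k,\delta_k)$. For $\zeta\in E_l$, (10) gives $1-|\zeta|^2\le r_lv_l(\zeta)$. By (9), the families $E_l$ with $l\notin V$ therefore contribute at most

$$\sum_{l\ne k}\frac{5.2\,r_l\delta_k}{(d_{kl}-r_l)^2}\le\frac{5.2\cdot60\cdot4}{59^2}<\frac12.$$

So the zeros $\zeta\in Z_0$ with $|\zeta-\xi_k|>r_k$ contribute at least $19996$.

For such $\zeta$ and for $z\in D_k$, we have $|1-\bar\zeta z|\le\frac52|\xi_k-\zeta|$ and $1-|z|^2\ge\delta_k/120$. By (1), $1-|\beta_\zeta(z)|^2\ge w_k(\zeta)/750$. Hence

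$$|B_{Z_0}|\le e^{-19996/1500}<e^{-13}\quad\text{on }D_k,\ k\in V.$$

*Step 4: removing the auxiliary zeros.* Let $S=\prod_{k\in V}\beta_{\lambda_k}$. Lemma 5 in the appendix gives $\Omega\in H^\infty$ with $\|\Omega-1\|_\infty\le0.01$ and $B_{Z_0}\bar S\,\bar\Omega\in H^\infty$. Since $B_ZS=B_{Z_0}B_E$,

$$B_Z\,\overline{\Omega\varphi_k}=(B_{Z_0}\bar S\,\bar\Omega)(B_E\bar\varphi_k)\in H^\infty.$$

Thus $\Omega\varphi_k\in\mathcal R(Z)$ by (8). Put $\psi_k=\Omega\varphi_k/(\Omega\varphi_k)(\xi_k)$. By (11),

$$\sum_k|\psi_k|^2\le\frac{1.01^2}{0.99^2\cdot0.96}<1.1\quad\text{on }\mathbb T.$$

Evaluating this at $\xi_l$ gives $b=0.1$. □

**Proof of Theorem 1(i).** The hypothesis gives $\sum_{\zeta\in Z}w_k(\zeta)\ge10^5$ for all $k$. Apply Lemma 4 in the appendix to $Z$ and then to each half. This yields four parts with

$$W_{Z^j}(\xi_k,\delta_k)\ge\tfrac14\cdot10^5-\tfrac{33}2>2\cdot10^4\quad\text{for all }j,k.$$

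Summing over $k$ and using (9) gives $11|Z^j|\ge2\cdot10^4m$. In particular, $|Z^j|\ge m$ and $m<n$. Since $1.1<0.9\sqrt2$, Propositions 2 and 1 and Lemma 1(a) complete the proof. □

**Remark 1.** Proposition 1 holds for every $L$. Under the hypotheses of Theorem 1(i) or Theorem 2(i), it therefore also gives vector-valued certificates for the problem with several output vectors of Tang and Zhu (2026).

## 6 Failure below the resolution limit

The next lemma is a two-point counterpart of the Bernstein inequality for rational functions (Borwein and Erdélyi, 1996). Its proof combines the classical Blaschke–Potapov factorization with the hybrid argument of Bennett et al. (1997).

**Lemma 2.** *Let $f\in\mathcal R(Z)$ with $\|f\|_\infty\le1$, and let $\xi,\xi'\in\mathbb T$. Write $\beta_\zeta(\xi')=e^{i\alpha_\zeta}\beta_\zeta(\xi)$ with $|\alpha_\zeta|\le\pi$. Then*

$$|f(\xi)-f(\xi')|\le\Delta(\xi,\xi'):=\sum_{\zeta\in Z}|\beta_\zeta(\xi)-\beta_\zeta(\xi')|.\tag{12}$$

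*If $f(\xi)=1$ and $f(\xi')=-\exp(\frac i2\sum_\zeta\alpha_\zeta)$, then $\sum_\zeta|\alpha_\zeta|\ge2\pi$.*

**Proof.** Let $h$ be a complement of $f$, and put $\mathbf F=[f\ \ h]^\top$ and $\mathbf H=B_Z\mathbf F^*$. Both are analytic in $\overline{\mathbb D}$, and $\mathbf H\mathbf F=B_Z$.

For $\zeta\in Z$, let $\Pi$ be the orthogonal projection onto the span of $\mathbf H(\zeta)^*$. Then $\Pi\mathbf F(\zeta)=0$ and $\mathbf H(\zeta)(I-\Pi)=0$. The matrix $M=I-\Pi+\beta_\zeta\Pi$ is unitary on $\mathbb T$. With $\mathbf F_1=M^{-1}\mathbf F$, both $\mathbf F_1$ and $(B_Z/\beta_\zeta)\mathbf F_1^*=\mathbf HM/\beta_\zeta$ are analytic in $\overline{\mathbb D}$. By (8), the entries of $\mathbf F_1$ lie in $\mathcal R(Z\setminus\{\zeta\})$.

By induction, $\mathbf F$ is a product of such matrices, one for each $\zeta$, applied to a constant unit vector. Changing one factor at a time gives (12).

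Next, $e^{-i\alpha_\zeta/2}M(\xi')=M(\xi)R$, where $R=e^{-i\alpha_\zeta/2}(I-\Pi)+e^{i\alpha_\zeta/2}\Pi$. Every unit vector $\mathbf v$ has $\operatorname{Re}\mathbf v^*R\mathbf v=\cos(\alpha_\zeta/2)$, so $R$ moves it by the spherical distance $|\alpha_\zeta|/2$. Hence the spherical distance between $\mathbf F(\xi)$ and $\exp(-\frac i2\sum\alpha_\zeta)\mathbf F(\xi')$ is at most $\frac12\sum|\alpha_\zeta|$. Under the last hypothesis of the lemma, these two vectors are antipodal. □

**Proof of Theorem 1(ii).** For $\zeta\in Z$, put $s=|\xi_k-\zeta|$, $s'=|\xi_l-\zeta|$ and $d=d_{kl}\le s+s'$. By Cauchy–Schwarz,

$$\frac{s'}{s+d}+\frac s{s'+d}\ge\frac{(s+s')^2}{s^2+4ss'+s'^2}\ge\frac23.$$

Multiply by $(1-|\zeta|^2)d/(ss')$ and sum over $\zeta$. This gives

$$\Delta(\xi_k,\xi_l)\le\tfrac32\big(W_Z(\xi_k,d)+W_Z(\xi_l,d)\big)\le3.$$

Thus $\sum|\alpha_\zeta|\le\frac\pi2\Delta(\xi_k,\xi_l)<2\pi$, and Lemmas 2 and 1(b) apply. □

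**Proposition 3.** *For every $K$, there are a G-filter and a set $\Theta$ on which ANM fails, although $\max\{W_Z(\xi_k,d_{kl}),W_Z(\xi_l,d_{kl})\}\ge K$ for all $k\ne l$.*

**Proof.** First, every family $Z$ of size $n-1$ arises from a G-filter. Let $G_0$ be the delay filter bank. For small $\eta>0$, the Fejér–Riesz theorem gives $\mathbf v$ with $|\pi_Z|^2=n\eta+|\mathbf v^*G_0|^2$ on $\mathbb T$. The G-filter $(\eta I+\mathbf v\mathbf v^*)^{1/2}G_0$ then has spectral zeros $Z$.

Second, let $\sigma$ be normalized arc length, and let $f\in\mathcal R(Z)$ with $\|f\|_\infty\le1$. By (8), $\overline{f-f(0)}$ is the negative-frequency part of $(1-\overline{B_Z(0)}B_Z)\bar f$. Therefore

$$\int|f-f(0)|^2d\sigma\le1-|B_Z(0)|^2\le\sum_{\zeta\in Z}(1-|\zeta|^2).\tag{13}$$

Let $R\ge11$ be odd. Divide $\mathbb T$ into $R$ equal arcs, remove the middle one, and repeat in every surviving arc, for $R$ stages in all. The remaining set $X$ has density at least $(1-1/R)^R\ge1/4$ in each surviving arc of each stage. The removed arcs, or gaps, have total measure more than $0.6$, and each has measure less than $0.1$. Let the $\xi_k$ be their centres.

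Fix a small $\varepsilon>0$. Choose zeros of equal modulus, with arguments on a fine uniform grid in $X$, such that $\sum(1-|\zeta|^2)=\varepsilon\sigma(X)$. As the grid is refined, the sums defining $W_Z$ and $\Delta$ converge to integrals against $\varepsilon\,d\sigma|_X$, uniformly for points in the middle halves of the gaps.

Given two centres, let $\xi_k$ be the one of later or equal stage. Its parent arc $J$ is centred at $\xi_k$ and does not contain $\xi_l$, so $|t-\xi_k|\le d_{kl}$ on $J$. The limit of $W_Z(\xi_k,d_{kl})$ is thus at least

$$\frac\varepsilon2\int_{X\cap J}\frac{d\sigma(t)}{|t-\xi_k|}\ge\frac{\varepsilon}{8\pi}\sum_{j=1}^{(R-1)/2}\frac1{j+1/2}.$$

This exceeds $K$ for large $R$. For $\xi$ in the middle half of the gap around any $\xi_k$, the limit of $\Delta(\xi,\xi_k)$ is

$$\varepsilon\int_X\frac{|\xi-\xi_k|\,d\sigma(t)}{|t-\xi||t-\xi_k|}\le C\varepsilon,$$

with $C$ absolute, because $X$ avoids the gap.

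Choose $\varepsilon<\min\{1/32,1/(2C)\}$, then $R$, then a sufficiently fine grid. Split the gaps into two classes of measure at least $1/4$, and prescribe $u_k=1$ on one class and $u_k=-1$ on the other. By (12), an interpolant with $\|f\|_\infty\le1$ would be within $1/2$ of $1$ on a set of measure at least $1/8$, and within $1/2$ of $-1$ on another such set. The left side of (13) would be at least $1/32>\varepsilon$, which is impossible. Lemma 1(b) applies. □

## 7 Normalized filters: resolution and gain

**Proof of Theorem 2.** All asymptotic estimates below are for $n\to\infty$ and depend only on $\rho$.

Put $\gamma=\|G\|^2$ and $T=I-z^{-1}A$. On $\mathbb T$ we have $\mathbf b\mathbf b^*=I-AA^*=T+T^*-TT^*$. Hence

$$\gamma(z)=\operatorname{tr}(T^{-1}+T^{-*}-I)=\sum_p\frac12\Big(\frac{z+p}{z-p}+\frac{1+\bar pz}{1-\bar pz}\Big)=\sum_pP_p(z),\tag{14}$$

where $p$ runs over the eigenvalues of $A$. Thus $\gamma\asymp n$, and its first two angular derivatives are $O(n)$. The rational expression in (14) has positive real part for $\rho<|z|\le1$, so all spectral zeros satisfy $|\zeta|\le\rho$.

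Let $a_j$ be the Fourier coefficients of $\log\gamma$. By (6), $ja_j=\sum_p\bar p^{\,j}-\sum_\zeta\bar\zeta^{\,j}$ for $j\ge1$. Since $(\log\gamma)''=O(1)$, Parseval's identity and Cauchy–Schwarz give

$$\gamma-\sum_{\zeta\in Z}P_\zeta=1+\sum_{j\ne0}|j|a_jz^j=O(1).\tag{15}$$

Recall that $P_\zeta$ is the angular derivative of $\arg\beta_\zeta$. Under the hypothesis of (ii), integrating (15) over the short arc from $\xi_k$ to $\xi_l$ gives $\sum|\alpha_\zeta|\le6+o(1)<2\pi$. Lemmas 2 and 1(b) prove (ii).

For (i), partition $\{|\zeta|\le\rho\}$ into $O(n^{2/3})$ cells of diameter at most $n^{-1/3}$. Distribute the zeros of each cell as evenly as possible among four families $Z^j$. Then $B=B_{Z^j}$ satisfies

$$|B'|=\sum_{\zeta\in Z^j}P_\zeta=\gamma/4+O(n^{2/3})\quad\text{on }\mathbb T.$$

The integral of $\gamma$ is $2\pi n$ over the circle, and at least $42-o(1)$ between consecutive frequencies. So $m\le n/6\le|Z^j|$ for large $n$. Define

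$$\psi_k(z)=\frac{B(z)-B(\xi_k)}{B'(\xi_k)(z-\xi_k)}\in\mathcal R(Z^j),\qquad\text{so that }\psi_k(\xi_k)=1.$$

Fix $z\in\mathbb T$ and put $h=42/\gamma(z)$. The frequencies are separated by at least a constant times $1/n$, and $|\psi_k(z)|=O(1/(n|z-\xi_k|))$. Hence those with $|z-\xi_k|>n^{-1/2}$ contribute $O(n^{-1/2})$ to $\sum_k|\psi_k(z)|^2$. The others are separated by at least $(1-o(1))h$ and satisfy

$$|\psi_k(z)|\le(1+o(1))\min\Big\{1,\ \frac4{21}\,\frac h{|z-\xi_k|}\Big\}.$$

For a $1$-separated set of real numbers, the sum of $t^{-2}$ over all its points except one nearest to $0$ is at most $\sum_{j\ge1}\big((j-\frac12)^{-2}+(j+\frac12)^{-2}\big)=\pi^2-4$. If $0$ belongs to the set, this sum is at most $\pi^2/3$. Now

$$1+(4/21)^2(\pi^2-4)<1.22,\qquad(4/21)^2\pi^2/3<0.12.$$

So the $\psi_k$ form a $(1.22,\,0.12)$-system for large $n$. Since $1.22<0.88\sqrt2$, Proposition 1 and Lemma 1(a) prove (i). □

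## 8 Concluding remarks

The success of ANM with a G-filter depends on the filter only through the spectral zeros of its gain. The function (7) of these zeros gives a condition for exact recovery and a condition for failure, both with absolute constants. Some questions remain:

1. What is the best constant in Theorem 1(i)? Since $W_Z\le2(n-1)$, the present value gives no information for $n\le5\cdot10^4$.
2. Is the sharp constant in Theorem 2 the same as for the standard ANM, and how small can $n_0$ be taken?
3. Do error bounds in noise hold with constants independent of the filter?

## Appendix: Auxiliary lemmas

We keep the notation and ordering of Sec. 5.

**Lemma 3.** *The bounds (9) hold.*

**Proof.** The open arcs $I_k$ of length $\delta_k$ centred at $\xi_k$ are disjoint. The function $1/(4\sin^2(t/2))$ is convex on $(0,2\pi)$, so

$$\sum_{l\ne k}\frac{\delta_l}{d_{kl}^2}\le\int_{\delta_k/2}^{2\pi-\delta_k/2}\frac{dt}{4\sin^2(t/2)}=\cot\frac{\delta_k}4\le\frac4{\delta_k}.$$

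Given $\zeta$, at most one $k$ has $s_k:=|\xi_k-\zeta|<\delta_k/2$, and it contributes $w_k(\zeta)\le2$. For every other $k$ and every $z\in I_k$,

$$|z-\zeta|^2\le(s_k+\delta_k/2)^2\le\tfrac43s_k(s_k+\delta_k).$$

Hence $w_k(\zeta)\le\frac43\int_{I_k}P_\zeta\,d\theta$ for these $k$, and the total is at most $2+8\pi/3<11$. □

The next lemma is an instance of the theorem of Beck and Fiala (1981), whose argument we recall.

**Lemma 4.** *Every finite family $Z$ splits into two parts whose sums $\sum w_k(\zeta)$ differ by at most $22$ for every $k$.*

**Proof.** Start with $y=0\in[-1,1]^Z$. Call $\zeta$ free if $|y_\zeta|<1$, and call $k$ active if the sum of $w_k(\zeta)$ over the free $\zeta$ exceeds $11$. While free elements exist, (9) shows that they outnumber the active indices. We can therefore move the free coordinates, keeping $\sum_\zeta y_\zeta w_k(\zeta)=0$ for all active $k$, until one more coordinate reaches $\pm1$. Once $k$ is inactive, its sum changes by at most $2\cdot11$ in total. The final signs define the two parts. □

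The last lemma produces a nearly constant multiplier. For the relation between multipliers of model spaces and conditions of this type, see Fricain, Hartmann and Ross (2018).

**Lemma 5.** *Let $V\subset\{1,\dots,m\}$ and $S=\prod_{k\in V}\beta_{\lambda_k}$. Let $B$ be a finite Blaschke product with $|B|\le e^{-13}$ on $D_k$ for all $k\in V$. Then there is $\Omega\in H^\infty$ with $B\bar S\,\bar\Omega\in H^\infty$ and $\|\Omega-1\|_\infty\le0.01$.*

**Proof.** If $V$ is empty, take $\Omega=1$. Otherwise, let $k$ and $l$ range over $V$, and put

$$g_k=\frac{\beta_{\lambda_k}}{\beta_{\lambda_k}(-\xi_k)},\qquad Y_k=\Big(\frac{1-g_k}2\Big)^2\prod_{l<k}\Big(\frac{1+g_l}2\Big)^2.$$

Both $Y_k$ and $S^2Y_k^*$ are analytic in $\overline{\mathbb D}$. Telescoping gives $\sum_k|Y_k|\le1$ on $\mathbb T$.

Let $z\in D_k$. For $l\neq k$ we have $|1-\bar\lambda_lz|\ge|z-\lambda_l|\ge0.95\,d_{kl}$. By (1) and (9),

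$$\sum_{l\ne k}(1-|g_l(z)|^2)\le\sum_{l\ne k}\frac{6r_kr_l}{(0.95\,d_{kl})^2}<\frac6{800},\qquad\sum_{l<k}\Big|\frac{1-g_l(z)}2\Big|^2\le\sum_{l<k}\frac{r_l^2}{(0.95\,d_{kl})^2}<\frac1{800}.$$

Also $r_k\le|1-\bar\lambda_kz|\le\frac52r_k$, so $|g_k|\le\frac12$ on $D_k$ and $|g_k|\ge\frac15$ on $\partial D_k$. Using $|\frac{1+g}2|^2=1-|\frac{1-g}2|^2-\frac12(1-|g|^2)$, we obtain

$$|Y_k|\ge\frac{0.99}{16}>\frac1{17}\ \text{ on }D_k,\qquad|S|>\frac16\ \text{ on }\partial D_k.\tag{16}$$

Let $U=B/S$ and $e_0=1$. We construct rational functions $e_j$ such that $S^2e_j^*$ and $Ue_j^*-e_{j+1}$ are analytic in $\overline{\mathbb D}$, and $\|e_j\|_\infty\le101^{-j}$.

Suppose $e_j$ is given. The function $\phi=Ue_j^*=B\,(S^2e_j^*)/S^3$ has no poles in $\overline{\mathbb D}$ other than the $\lambda_k$. By the maximum principle and (16), $|\phi|\le216\,e^{-13}\|e_j\|_\infty$ on each $\partial D_k$.

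Let $R_k$ be the principal part of $\phi/Y_k$ at $\lambda_k$. For $z\in\mathbb T$,

$$R_k(z)=\frac1{2\pi i}\oint_{\partial D_k}\frac{\phi(t)}{Y_k(t)}\frac{dt}{z-t}.$$

The radius of $D_k$ equals its distance from $\mathbb T$. Hence

$$\|R_k\|_\infty\le17\cdot216\,e^{-13}\|e_j\|_\infty\le\|e_j\|_\infty/101.$$

Set $e_{j+1}=\sum_kY_kR_k$. Then $\|e_{j+1}\|_\infty\le\|e_j\|_\infty/101$, and $\phi-e_{j+1}$ is analytic in $\overline{\mathbb D}$. So is $S^2e_{j+1}^*=\sum_k(S^2Y_k^*)R_k^*$, because the only possible pole of $R_k^*$ is $1/\bar\lambda_k$. This completes the induction.

On $\mathbb T$, define

$$\Omega=1+\sum_{j\ge0}(e_{2j+2}-U\bar e_{2j+1}),\qquad\text{so that}\qquad U\bar\Omega=\sum_{j\ge0}(U\bar e_{2j}-e_{2j+1}).$$

Both series converge uniformly, and their terms lie in $H^\infty$. Finally, $\|\Omega-1\|_\infty\le\sum_{j\ge1}101^{-j}=0.01$. □

## References

Beck, J., Fiala, T. (1981). "Integer-making" theorems. *Discrete Appl. Math.* 3.

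Bennett, C.H., Bernstein, E., Brassard, G., Vazirani, U. (1997). Strengths and weaknesses of quantum computing. *SIAM J. Comput.* 26.

Borwein, P., Erdélyi, T. (1996). Sharp extensions of Bernstein's inequality to rational spaces. *Mathematika* 43.

Brassard, G., Høyer, P., Mosca, M., Tapp, A. (2002). Quantum amplitude amplification and estimation. *Contemp. Math.* 305.

Candès, E.J., Fernandez-Granda, C. (2014). Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.* 67.

Duval, V., Peyré, G. (2015). Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.* 15.

Fernandez-Granda, C. (2016). Super-resolution of point sources via convex programming. *Inf. Inference* 5.

Ferreira Da Costa, M., Dai, W. (2018). A tight converse to the spectral resolution limit via convex programming. *Proc. IEEE ISIT*.

Fricain, E., Hartmann, A., Ross, W.T. (2018). Multipliers between model spaces. *Studia Math.* 240.

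Georgiou, T.T. (2000). Signal estimation via selective harmonic amplification: MUSIC, redux. *IEEE Trans. Signal Process.* 48.

Jones, P.W. (1983). $L^\infty$ estimates for the $\bar\partial$ problem in a half-plane. *Acta Math.* 150.

Mishra, K.V., Cho, M., Kruger, A., Xu, W. (2015). Spectral super-resolution with prior knowledge. *IEEE Trans. Signal Process.* 63.

Poon, C., Keriven, N., Peyré, G. (2023). The geometry of off-the-grid compressed sensing. *Found. Comput. Math.* 23.

Tang, G., Bhaskar, B.N., Shah, P., Recht, B. (2013). Compressed sensing off the grid. *IEEE Trans. Inform. Theory* 59.

Tang, J., Zhu, B. (2026). Line spectral estimation using a G-filter: Atomic norm minimization with multiple output vectors. arXiv:2601.18279.

Yang, Z., Xie, L. (2016). Enhancing sparsity and resolution via reweighted atomic norm minimization. *IEEE Trans. Signal Process.* 64.

Zhu, B., Tang, J. (2026). Line spectral analysis using the G-filter: An atomic norm minimization approach. *Automatica* 185, 112759. arXiv:2410.12358.
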